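# The closed-form capacity of sensor arrays

Claude

*Autonomous unpublished manuscript*

***Abstract*—ESPRIT and its extensions based on the coupled Canonical Polyadic Decomposition (CPD) separate noiseless sources exactly in finitely many steps. We determine how far any method with this property can go. A closed-form method may use arithmetic, sign tests, polynomial rooting, and univariate functions that satisfy linear differential equations with polynomial coefficients, such as logarithms and Bessel functions. We consider $I$ unit-gain sensors, $R$ narrowband sources with generic locations and generic signals, and at least $R$ noiseless snapshots. In the far field the threshold is $\kappa=\min(I-\lceil\rho/2\rceil,\,2I-\rho-\sigma)$, where $\rho$ is the rank of the baselines over the rationals and $\sigma$ is the size of the largest centro-symmetric subarray. If $R\le\kappa$, a closed-form method finds a finite list containing the solution, and finds the solution itself whenever it is unique. If $R>\kappa$, no closed-form method exactly recovers even one direction, steering vector or signal. For a uniform circular array with even $I$ the threshold is $I-\varphi(I)$, where $\varphi$ is Euler's totient. For spherical wavefronts without amplitude decay it is $\lceil I/2\rceil$, whatever the array geometry.**

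***Index Terms*—array processing, closed-form solution, coupled decomposition, centro-symmetry, circular array, near-field, differential algebra.**

## I. Introduction

ESPRIT [2] and the algebraic methods for CPD-based array processing [3] return the exact sources from noiseless data, using only linear algebra and an EigenValue Decomposition (EVD). Sørensen, Domanov and De Lathauwer [1] extended this approach to a wide class of geometries by means of the coupled CPD.

Two of their case studies leave room for improvement. For the eight-sensor Uniform Circular Array (UCA) they resolve three sources, and they note that the rotational invariance is not fully exploited. For near-field sources their local low-rank model is only an approximation. The other standard search-free methods for such problems also approximate the array response, by phase modes [4], interpolation [5] or manifold separation [6]; see [7] for a survey. This raises the question whether better exact methods are waiting to be found.

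In this paper we answer the question for unit-gain sensors and generic sources and signals. We give a formula for the largest number of sources that can be computed exactly, up to a finite list, by any closed-form method. It has the following consequences.

- The eight-sensor UCA admits a closed-form solution for four sources. Five sources are identifiable, but no closed-form method finds them.
- A UCA with $I=2^m\ge4$ sensors has capacity $I/2$, the same as a generic array. Its symmetries give no gain. A UCA with 15 sensors has capacity 11, while one with 16 sensors has capacity 8.
- In the near-field model of [1] the capacity is $\lceil I/2\rceil$, although $I-3$ sources are identifiable. Between these numbers, approximation or infinite iteration is unavoidable.

Several ingredients have a history. Multivariate polynomial rooting is well established for arrays on a planar lattice [8]. For an unstructured array, the relaxed problem that we solve is constant modulus separation [9], [10], with sensors in the role of samples, and $\lceil I/2\rceil$ is the value suggested there by counting equations. Related dimension counts occur in the theory of amoebas [11]. The impossibility proof follows the Liouville tradition of transcendental equations without explicit solutions [12], using the method of Ax [13] and Rosenlicht [14]. To our knowledge, both the capacity formula and the impossibility of closed-form recovery of identifiable sources are new.

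Section II specifies the data and the admissible methods. Section III states the main result, and Section IV applies it to the geometries of [1]. Section V concludes. The longer proofs are in the appendices.

*Notation:* We write $j=\sqrt{-1}$, and a bar denotes complex conjugation. The derivative in the direction $\mathbf v$ is $\partial_{\mathbf v}$. For an integer vector $\mathbf n$ we put $\mathbf z^{\mathbf n}=\prod_k z_k^{n_k}$. "Generic" means outside a set of Lebesgue measure zero (a null set).

## II. Data model and closed-form methods

### A. Data model

A source is described by a parameter $\mathbf u$ in a connected open semi-algebraic set $\Theta\subset\mathbb R^d$. An array of $I\ge2$ sensors collects $K\ge R$ snapshots

$$\mathbf X=\sum_{r=1}^R\mathbf a(\mathbf u_r)\mathbf s_r^T=\mathbf A\mathbf S^T\in\mathbb C^{I\times K},\qquad \mathbf a(\mathbf u)=[e^{j\psi_1(\mathbf u)}\ \dots\ e^{j\psi_I(\mathbf u)}]^T.\tag{1}$$

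The signal matrix $\mathbf S\in\mathbb C^{K\times R}$ is unconstrained. Throughout, we assume that the real phase differences $\psi_i-\psi_{i'}$, $i\ne i'$, are nonconstant, bounded, analytic and semi-algebraic. For distinct sensor positions $\mathbf p_i$ and wavelength $\lambda$, this covers the following two cases.

*Far field:* $\psi_i$ is $-2\pi/\lambda$ times the inner product of $\mathbf p_i$ with the bearing vector. The parameter $\mathbf u$ consists of one direction cosine for a linear array, two direction cosines for a planar array, and two stereographic coordinates otherwise.

*Near field:* $\psi_i(\mathbf u)=-\frac{2\pi}{\lambda}\|\mathbf u-\mathbf p_i\|$, where $\mathbf p_i\in\mathbb R^d\setminus\Theta$ and $d\in\{2,3\}$. For a Uniform Linear Array (ULA) and $d=2$, this is the model [1, (39)–(40)], up to the sign convention.

### B. Two invariants of an array

We absorb $e^{j\psi_1}$ in the signals and multiply the rows of $\mathbf X$ by known constants. In this way we may assume that $\psi_1=0$ and that all $\psi_i$ vanish at a fixed point of $\Theta$.

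The additive group generated by the $\psi_i$ is then free abelian and contains no nonzero constant. Let $\rho$ be its rank and let $\boldsymbol\eta=[\eta_1\ \dots\ \eta_\rho]^T$ be a basis. We have $\psi_i=\mathbf n_i^T\boldsymbol\eta$, where $\mathbf n_1=\mathbf 0,\mathbf n_2,\dots,\mathbf n_I$ are distinct and generate $\mathbb Z^\rho$. Hence

$$\mathbf a(\mathbf u)=\mathbf b(\boldsymbol\eta(\mathbf u)),\qquad \mathbf b(\boldsymbol\tau)=[e^{j\mathbf n_1^T\boldsymbol\tau}\ \dots\ e^{j\mathbf n_I^T\boldsymbol\tau}]^T,\quad\boldsymbol\tau\in\mathbb R^\rho.\tag{2}$$

A set $B$ is centro-symmetric if $B=\mathbf c-B$ for some $\mathbf c$. Let $\sigma$ be the largest size of a centro-symmetric subset of $\{\mathbf n_1,\dots,\mathbf n_I\}$.

In the far field, $\rho$ is the dimension of the rational span of the baselines $\mathbf p_i-\mathbf p_1$, and $\sigma$ is the size of the largest centro-symmetric subarray.

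### C. Closed-form methods

A *closed-form method* is a program that starts from the entries of $\mathbf X$ and from countably many complex constants. It produces its output after finitely many steps of the following kinds:

1. an arithmetic operation or a conjugation;
2. computing the roots of a nonzero univariate polynomial whose coefficients have been computed;
3. evaluating, at a computed number, a function from a fixed countable library;
4. branching on the sign of a computed real number.

Each library function is holomorphic on a disc and satisfies a nontrivial homogeneous linear differential equation with polynomial coefficients. The program, the constants and the library may depend on the array and on $R$ and $K$. Loops are allowed, and the number of steps need not be bounded.

The library can contain all branches of the exponential, logarithm, power, sine, inverse trigonometric, Bessel, error and hypergeometric functions. Steps 1, 2 and 4 provide the EVD, the singular value decomposition and the pseudoinverse. Thus ESPRIT, root-MUSIC and the algebraic coupled CPD algorithm of [1] are closed-form methods. They remain so after finitely many refinement iterations.

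## III. The closed-form capacity

We define the *closed-form capacity* of the model (1) as

$$\kappa=\min\left(I-\lceil\rho/2\rceil,\ 2I-\rho-\sigma\right).\tag{3}$$

By a *target* we mean one of the following quantities:

- a nonconstant analytic function of $\mathbf u_1,\dots,\mathbf u_R$ that is algebraic, such as a direction cosine or a range;
- a ratio $a_{ir}/a_{i'r}$ with $i\ne i'$;
- a ratio $s_{kr}/s_{k'r}$ with $k\ne k'$.

The ratios are unaffected by the scaling ambiguity. A method that computes an angle of arrival can also compute its sine, so angles are covered as well.

**Theorem III.1.** *Consider the model of Section II-A with $1\le R\le K$.*

*(a) If $R\le\kappa$, there is a closed-form method that, for generic $\mathbf u_1,\dots,\mathbf u_R$ and every $\mathbf S$ of full column rank, returns a finite list of steering vectors in the column space of $\mathbf X$ that includes $\mathbf a(\mathbf u_1),\dots,\mathbf a(\mathbf u_R)$.*

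*(b) If $R>\kappa$, then for every closed-form method and every target, the set of $(\mathbf u_1,\dots,\mathbf u_R,\mathbf S)$ for which some computed number equals the target is a null set.*

*Proof:* See Appendices B and C. ∎

An additional steering vector in the column space can be exchanged for a column of $\mathbf A$. Hence, whenever the factorization (1) is unique, the list in (a) consists of the columns of $\mathbf A$, and $\mathbf S^T=\mathbf A^\dagger\mathbf X$.

Part (b) implies an error floor. If a closed-form estimator of a target is continuous at generic noiseless data, its error tends to a nonzero limit as the noise vanishes.

The proof relaxes the array manifold to the torus $\{\mathbf b(\boldsymbol\tau)\}$. Call a tuple $(\boldsymbol\tau_1,\dots,\boldsymbol\tau_R)$ *regular* if the real-linear map

$$\mathbb R^\rho\times\mathbb C^R\ni(\mathbf v,\mathbf c)\longmapsto\partial_{\mathbf v}\mathbf b(\boldsymbol\tau_1)-\sum_{r=1}^Rc_r\mathbf b(\boldsymbol\tau_r)\tag{4}$$

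is injective. In that case $\mathbf b(\boldsymbol\tau_1)$ cannot move along the torus while staying in the signal subspace.

**Theorem III.2.** *(i) Regular tuples of length $R$ exist if and only if $R\le\kappa$.*

*(ii) Let $R>\kappa$ and $\mathbf 0\ne\mathbf n\in\mathbb R^\rho$. For a dense set of tuples, the kernel of (4) contains a pair $(\mathbf v,\mathbf c)$ with $\mathbf n^T\mathbf v\ne0$.*

*Proof:* See Appendix A. ∎

Part (ii) says that, above the capacity, no monomial in the entries of $\mathbf A$ is algebraically determined by the data, unless it is constant. Appendix C shows that the library functions are then of no help.

For comparison we record an identifiability bound. It is an analytic version of the classical trisecant lemma [15]; compare [16] and [1, Theorem C.1].

**Proposition III.3.** *If $R\le I-d-1$ and $\mathbf u_1,\dots,\mathbf u_R$ are generic, the columns of $\mathbf A$ are the only steering vectors in their span.*

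*Proof:* See Appendix D. ∎

## IV. Case studies in array processing

### A. Lattice arrays and unstructured arrays

In this subsection and the next, the sources are in the far field. A ULA has $\rho=1$ and $\sigma=I$. Thus $\kappa=I-1$, which ESPRIT attains.

The L-shaped and triangular arrays of [1] have $\rho=2$ and $\sigma<I$, so $\kappa=I-1$. The frame-shaped array has $\rho=2$ and $\sigma=I$, so $\kappa=I-2$. In terms of the total number of sensors, the generic uniqueness bounds [1, Theorems IV.3, IV.5, IV.7] all read $R\le I-3$. This whole range is therefore solvable in closed form. Unstructured arrays behave differently.

**Corollary IV.1.** *We always have $\lceil I/2\rceil\le\kappa\le I-1$. If $\mathbf p_2-\mathbf p_1,\dots,\mathbf p_I-\mathbf p_1$ are rationally independent, then $\kappa=\lceil I/2\rceil$.*

*Proof:* The baselines of a centro-symmetric set of size $\sigma$ have rank at most $\lfloor\sigma/2\rfloor$. Hence $\rho\le\lfloor\sigma/2\rfloor+I-\sigma$. Together with $1\le\rho\le I-1$ this gives the bounds. Independent baselines give $\rho=I-1$ and $\sigma=2$. ∎

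Almost every array has independent baselines. A closed-form method that takes the sensor positions as input, and must be exact for all small perturbations of a nominal geometry, is therefore limited to $\lceil I/2\rceil$ sources.

### B. Centro-symmetric and circular arrays

**Corollary IV.2.** *A centro-symmetric array has $\kappa=I-\rho$. A UCA with $I\ge3$ sensors has, for every radius,*

$$\kappa=\begin{cases}I-\varphi(I),&I\text{ even},\\ I-\varphi(I)/2,&I\text{ odd}.\end{cases}\tag{5}$$

*Proof:* The first claim is (3) with $\sigma=I$. Identify the sensors of the UCA with the powers of $\zeta=e^{2\pi j/I}$. The baselines generate $(\zeta-1)\mathbb Z[\zeta]$, which has rank $\varphi(I)$. For even $I$ the array is centro-symmetric.

A centro-symmetric subset of a circle with more than two points contains two chords with a common midpoint, and these must be diameters. So $\sigma=2$ for odd $I$. Since $\varphi(I)$ is even and $\varphi(I)/2\le I-2$, (5) follows. ∎

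We compare this with the coupled CPD condition [1, (37a)] for even $I$. Let $m'$ be the mirror image of sensor $m$, and let $\mathbf g_m$ have the entries $a_{mr}a_{m's}+a_{ms}a_{m'r}$, $r<s$. Every row of the matrix in that condition is a difference $\mathbf g_m-\mathbf g_n$. Full column rank thus requires $R(R-1)/2\le I/2-1$.

| Sensors $I$ of the UCA | 8 | 12 | 15 | 16 | 17 | 30 | 32 |
|---|---|---|---|---|---|---|---|
| Condition [1, (37a)], at most | 3 | 3 | – | 4 | – | 5 | 6 |
| **Closed-form capacity** | **4** | **8** | **11** | **8** | **9** | **22** | **16** |
| Identifiable, at least | 5 | 9 | 12 | 13 | 14 | 27 | 29 |

For every even $I\ge8$ and every odd $I\ge11$ we have $\kappa<I-3$. All these arrays therefore have generically identifiable problems without a closed-form solution.

For $I=8$ and $R=4$ the optimal method is small. Restrict the three quadratic equations $x_1x_5=x_2x_6=x_3x_7=x_4x_8$ to the column space of $\mathbf X$. At a steering vector their common tangent space in $\mathbb C^8$ has dimension five, and three further generic steering vectors span a complement. Up to scale, the four columns of $\mathbf A$ are therefore isolated solutions. By Bézout's theorem there are at most eight of those.

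### C. Near-field sources

**Corollary IV.3.** *In the near-field model of Section II-A, every array has $\kappa=\lceil I/2\rceil$.*

*Proof:* Suppose that $\sum_ic_i\|\mathbf u-\mathbf p_i\|$ is constant on $\Theta$. By analytic continuation it is constant on the connected set $\mathbb R^d\setminus\{\mathbf p_1,\dots,\mathbf p_I\}$. Only the $i$th term can fail to be smooth at $\mathbf p_i$, so $c_i=0$. Hence $\rho=I-1$ and $\sigma=2$. ∎

The Fresnel approximation for a ULA with $I\ge3$ sensors has $\psi_i=i\alpha+i^2\beta$. It gives $\rho=\sigma=2$ and $\kappa=I-1$. Thus the planar and the quadratic wavefront models both have capacity $I-1$, while the spherical model that they approximate has about half of it.

## V. Conclusion

For unit-gain sensors and generic sources and signals, the reach of exact closed-form array processing is determined by two integers, $\rho$ and $\sigma$. This settles how far the circular and near-field constructions of [1] can be improved.

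The result concerns exact computation. It does not exclude convergent iterations, small approximation errors, or methods that exploit properties of the signals. The general method of Theorem III.1(a) uses elimination, and we make no claim about its cost or its sensitivity to noise. It remains open how much of the capacity can be reached in polynomial time.

## Appendix A: Proof of Theorem III.2

The non-regular tuples of a given length form the zero set of a trigonometric polynomial, namely a sum of squared minors. If regular tuples exist, they form an open set with null complement. Regularity is preserved when points other than $\boldsymbol\tau_1$ are permuted or deleted. A common translation multiplies (4) by an invertible diagonal matrix, so we take $\boldsymbol\tau_1=\mathbf 0$.

Let $\mathcal L$ be the space of functions $f(\boldsymbol\tau)=\mathbf f^T\mathbf b(\boldsymbol\tau)$ with $\mathbf f\in\mathbb C^I$. Define the real subspace

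$$\mathcal N(\boldsymbol\tau_1,\dots,\boldsymbol\tau_R)=\{f\in\mathcal L:\ f(\boldsymbol\tau_1)=\dots=f(\boldsymbol\tau_R)=0,\ \nabla\operatorname{Re}f(\mathbf 0)=\mathbf 0\}.$$

It is the annihilator of the image of (4) under the pairing $\operatorname{Re}(\mathbf f^T\mathbf x)$. A tuple is therefore regular if and only if

$$\dim_{\mathbb R}\mathcal N(\boldsymbol\tau_1,\dots,\boldsymbol\tau_R)=2(I-R)-\rho.\tag{6}$$

Call a real subspace of $\mathcal L$ *aligned* if $f\bar g$ is real-valued for all its members $f,g$. The nonzero members of an aligned space share the same quotient $f/\bar f$, which we call its *phase*.

**Lemma A.1.** *Let $\mathcal A$ be an aligned space of dimension $s\ge1$ whose members vanish at $\mathbf 0$. Then $\sigma\ge s+1$.*

*Proof:* Since $f\,\overline{jf}=-j|f|^2$, we have $\mathcal A\cap j\mathcal A=0$. Thus $\mathcal U=\mathcal A+j\mathcal A$ has complex dimension $s$.

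Order $\mathbb Z^\rho$ lexicographically, and let $\operatorname{lo}(f)$ and $\operatorname{hi}(f)$ be the lowest and highest frequencies of $f\ne0$. By Gaussian elimination, the sets $B_-=\operatorname{lo}(\mathcal U\setminus0)$ and $B_+=\operatorname{hi}(\mathcal U\setminus0)$ each have $s$ elements.

Fix $0\ne g\in\mathcal A$. For $f=f_1+jf_2$ with $f_1,f_2\in\mathcal A$, put $f^\#=f_1-jf_2$. Then $f\bar g=\overline{f^\#}g$. Comparing highest frequencies gives

$$\operatorname{hi}(f)+\operatorname{lo}(f^\#)=\operatorname{hi}(g)+\operatorname{lo}(g)=:\mathbf c.$$

Hence $B_+=\mathbf c-B_-$, and $B_-\cup B_+$ is centro-symmetric.

Take $f\in\mathcal U$ with $\operatorname{lo}(f)=\max B_-$. Since $f(\mathbf 0)=0$, it has at least two frequencies, so $\operatorname{hi}(f)\notin B_-$. Thus $|B_-\cup B_+|\ge s+1$. ∎

*Proof of (i):* A single point is regular, because $\mathbf n_1=\mathbf 0$ and the $\mathbf n_i$ span $\mathbb R^\rho$. Let $P$ be the largest length of a regular tuple, and put $m=2(I-P)-\rho\ge0$. We must show that $P=\kappa$.

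*Upper bound.* From $m\ge0$ we get $P\le I-\lceil\rho/2\rceil$. Next, let $B=\mathbf c-B$ be a subset of size $\sigma$. The real-valued trigonometric sums $g$ with frequencies in $B-\mathbf c/2$ form a real space of dimension $\sigma$. If $g$ vanishes at $\boldsymbol\tau_1,\dots,\boldsymbol\tau_P$, then $je^{j\mathbf c^T\boldsymbol\tau/2}g$ belongs to $\mathcal N(\boldsymbol\tau_1,\dots,\boldsymbol\tau_P)$. So $m\ge\sigma-P$, that is, $P\le2I-\rho-\sigma$.

*Alignment.* For every regular $P$-tuple, $\mathcal N$ is aligned. Otherwise evaluation at some point would map $\mathcal N$ onto $\mathbb C$, and by (6) we could append that point to the tuple.

*Lower bound.* If $m\le1$, then $P=I-\lceil\rho/2\rceil\ge\kappa$. Assume $m\ge2$. We will find an aligned space $\mathcal A\subset\mathcal N(\mathbf 0)$ with

$$\dim\mathcal A\ge m+P-1.\tag{7}$$

Lemma A.1 then gives $\sigma\ge m+P$, that is, $P\ge2I-\rho-\sigma\ge\kappa$. If $P=1$, take $\mathcal A=\mathcal N(\mathbf 0)$. So let $P\ge2$.

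Delete the last point of a regular $P$-tuple, and let $\mathcal N'$ be the space of the remaining tuple. It has dimension $m+2\ge4$. The real and imaginary parts of evaluation at $\boldsymbol\tau$ span a subspace $\ell(\boldsymbol\tau)$ of the dual of $\mathcal N'$. On a dense open set $O$ this subspace is a plane. These planes span the dual, since a function that vanishes on $O$ is zero. Any two of them intersect nontrivially, since otherwise there would be a regular tuple of length $P+1$.

It is classical that such planes share a line. Indeed, two distinct ones meet in a line $L$ and span a three-dimensional space $\Pi$. A plane of the family that is not contained in $\Pi$ meets $\Pi$ in one line. That line lies in both of the first two planes, so it is $L$. At least one such plane exists, and every plane of the family inside $\Pi$ must meet it, so it contains $L$ too.

On the annihilator of $L$, evaluation at each point of $O$ has real rank at most one. This annihilator is therefore aligned. It contains $\mathcal N(\boldsymbol\tau_1,\dots,\boldsymbol\tau_{P-1},\boldsymbol\tau)$ for all $\boldsymbol\tau\in O$. Hence the phase of $\mathcal N$ does not change when $\boldsymbol\tau_P$ is replaced, as long as the tuple stays regular. By symmetry the same holds for each of $\boldsymbol\tau_2,\dots,\boldsymbol\tau_P$.

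Any two regular tuples can be changed, one point at a time and through regular tuples, into the same generic tuple. So all regular $P$-tuples have the same phase $\chi$. The space

$$\mathcal A=\{f\in\mathcal N(\mathbf 0):f=\chi\bar f\}$$

is aligned and contains the spaces $\mathcal N$ of all these tuples.

Now perturb the points $\boldsymbol\tau_2,\dots,\boldsymbol\tau_P$ of a regular tuple in turn, keeping it regular. We can arrange that each condition $f(\boldsymbol\tau_r)=0$ is nontrivial on the part of $\mathcal A$ that satisfies the earlier conditions, because this part is nonzero. After $P-1$ such conditions, a space of dimension $m$ remains. This proves (7). ∎

*Proof of (ii):* It suffices to treat $R=\kappa+1$. Fix a regular $\kappa$-tuple, with aligned space $\mathcal N$. By regularity there is $g\in\mathcal L$ that vanishes at its points and has $\nabla\operatorname{Re}g(\mathbf 0)=\mathbf n$. The set of all such functions is $g+\mathcal N$.

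We claim that no member of $g+\mathcal N$ vanishes at a generic point $\boldsymbol\tau_{\kappa+1}$. This is clear if $\mathcal N=0$. Otherwise take $0\ne f\in\mathcal N$, and write $\nabla f(\mathbf 0)=j\mathbf h$ with $\mathbf h$ real. If $\mathbf h=\mathbf 0$, then $jf\in\mathcal N$, which contradicts alignment. So $\mathbf h\neq\mathbf 0$, and

$$\operatorname{Im}(f\bar g)(\boldsymbol\tau)=(\mathbf h^T\boldsymbol\tau)(\mathbf n^T\boldsymbol\tau)+O(\|\boldsymbol\tau\|^3)$$

is not identically zero. At a point where it is nonzero, the values of $\mathcal N$ lie in $\mathbb Rf(\boldsymbol\tau)$ and $g(\boldsymbol\tau)$ does not. This proves the claim.

Let $\mathcal V\subset\mathcal L$ be the complex space of functions that vanish at all $\kappa+1$ points. By the claim, $\mathbf n$ is not in $\{\nabla\operatorname{Re}f(\mathbf 0):f\in\mathcal V\}$. Choose $\mathbf v$ orthogonal to this real subspace with $\mathbf n^T\mathbf v\ne0$. Since $j\mathcal V=\mathcal V$, we get $\partial_{\mathbf v}f(\mathbf 0)=0$ for all $f\in\mathcal V$. Therefore $\partial_{\mathbf v}\mathbf b(\mathbf 0)$ lies in the span of the $\mathbf b(\boldsymbol\tau_r)$. ∎

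## Appendix B: Proof of Theorem III.1(a)

We use the following result of Rosenlicht [14, Proposition 4], stated here in terms of derivations.

**Lemma B.1.** *Let $k\subset E$ be fields of characteristic zero. Let $\gamma_1,\dots,\gamma_p\in k$ be linearly independent over $\mathbb Q$, let $e_1,\dots,e_p\in E\setminus0$, and let $h\in E$. If $\sum_\nu\gamma_\nu De_\nu/e_\nu+Dh=0$ for every $k$-derivation $D$ of $E$, then $e_1,\dots,e_p,h$ are algebraic over $k$.*

Collect $\mathbf u_1,\dots,\mathbf u_R$, $\operatorname{Re}\mathbf S$ and $\operatorname{Im}\mathbf S$ in a real vector $\mathbf t$. Given a ball in the parameter space, let $\mathbb M$ be an algebraic closure of the quotient field of the complex-valued real-analytic functions on it. The derivations $\partial_i=\partial/\partial t_i$ extend uniquely to $\mathbb M$. They commute, and their joint kernel is $\mathbb C$.

List the functions $j\eta_l(\mathbf u_r)$ as $y_1,\dots,y_{\rho R}$, and put $z_k=e^{y_k}$. The $y_k$ are algebraic over $\mathbb C(\mathbf u_1,\dots,\mathbf u_R)$. No nontrivial rational combination of them is constant. The next lemma is a known special case of the results in [13].

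**Lemma B.2.** *The $z_k$ are algebraically independent over $\mathbb C(\mathbf t)$.*

*Proof:* Let $\mathbb A$ be the algebraic closure of $\mathbb C(\mathbf t)$ in $\mathbb M$. Suppose there is a relation $\sum\alpha_{\mathbf n}\mathbf z^{\mathbf n}=0$ over $\mathbb A$. Take one with the fewest terms, scaled so that one term is 1. Applying $\partial_i$ gives a shorter relation, so every term is constant. Hence $\mathbf z^{\mathbf n}\in\mathbb A$ for some $\mathbf n\ne\mathbf 0$.

The $\partial_i$ span the $\mathbb C$-derivations of $\mathbb A$, and $\partial_i\mathbf z^{\mathbf n}/\mathbf z^{\mathbf n}=\partial_i(\mathbf n^T\mathbf y)$. By Lemma B.1, $\mathbf n^T\mathbf y$ is constant, a contradiction. ∎

*Proof of Theorem III.1(a):* By Lemma B.2, a nonzero trigonometric polynomial remains nonzero after the substitution $\boldsymbol\tau_r=\boldsymbol\eta(\mathbf u_r)$. By Theorem III.2(i), generic sources therefore give a tuple that is regular in every order. In particular, $\mathbf A$ has full column rank.

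Compute a basis $\mathbf Q$ of the orthogonal complement of the column space of $\mathbf X$, and consider the real algebraic set

$$Z=\{\mathbf w\in\mathbb C^\rho:\ |w_1|=\dots=|w_\rho|=1,\ \ \mathbf Q^H[\mathbf w^{\mathbf n_1}\ \dots\ \mathbf w^{\mathbf n_I}]^T=\mathbf 0\}.$$

By regularity, $\boldsymbol\tau\mapsto\mathbf Q^H\mathbf b(\boldsymbol\tau)$ has an injective derivative at each $\boldsymbol\tau_r$. So each source gives an isolated point of $Z$.

The isolated points form a finite set that is defined by a first-order formula in the real and imaginary parts of $\mathbf Q$. By quantifier elimination [17], the values of each real coordinate on this set are described by sign conditions on univariate polynomials, whose coefficients are polynomials in those parts. As there are finitely many values, each is a root of one of the nonzero polynomials. Steps 1, 2 and 4 thus compute all isolated points.

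Such a point $\mathbf w$ corresponds to a steering vector if and only if $\boldsymbol\eta(\mathbf u)=\arg\mathbf w+2\pi\mathbf k$ for some $\mathbf u\in\Theta$ and $\mathbf k\in\mathbb Z^\rho$. Logarithms give $\arg\mathbf w$. Since $\boldsymbol\eta$ is bounded, only finitely many $\mathbf k$ need to be tried. Each test is semi-algebraic and is decided by quantifier elimination. The method returns the vectors that pass. ∎

## Appendix C: Proof of Theorem III.1(b)

Assume $R>\kappa$ and keep the notation of Appendix B, for an arbitrary ball. Let $\mathbb K$ be the field generated over $\mathbb C$ by the entries of $\mathbf X$ and $\bar{\mathbf X}$. Note that $\mathbb K\subset\mathbb C(\mathbf z,\mathbf S,\bar{\mathbf S})$.

**Lemma C.1.** *Every monomial $\mathbf z^{\mathbf n}$ with $\mathbf n\ne\mathbf 0$, and every target, is transcendental over $\mathbb K$.*

*Proof:* For nonconstant algebraic functions of the $\mathbf u_r$ this follows from Lemma B.2. The ratios $a_{ir}/a_{i'r}$ are monomials. It remains to treat monomials and signal ratios.

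If such a quantity $w$ is algebraic over $\mathbb K$, there is a polynomial $q$ with $q(\mathbf X,\bar{\mathbf X},w)=0$ and $\frac{\partial q}{\partial w}(\mathbf X,\bar{\mathbf X},w)\ne0$. By Lemma B.2, both statements remain true for $\mathbf X=\sum_r\mathbf b(\boldsymbol\tau_r)\mathbf s_r^T$ with free $\boldsymbol\tau_r\in\mathbb R^\rho$. On a dense open set of $(\boldsymbol\tau_1,\dots,\boldsymbol\tau_R,\mathbf S)$, every first-order variation with $\dot{\mathbf X}=\mathbf 0$ therefore has $\dot w=0$.

A kernel element $(\mathbf v,\mathbf c)$ of (4) gives such a variation:

$$\dot{\boldsymbol\tau}_1=\mathbf v,\qquad\dot{\boldsymbol\tau}_r=\mathbf 0\ \ (r>1),\qquad\dot{\mathbf s}_r=-c_r\mathbf s_1\ \ (r\ge1).$$

Let $w=\mathbf z^{\mathbf n}$. After relabelling the sources, the block $\mathbf n^{(1)}$ of $\mathbf n$ that belongs to source 1 is nonzero. Theorem III.2(ii) supplies a variation with $\dot w=j(\mathbf n^{(1)T}\mathbf v)w\ne0$, a contradiction.

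If one ratio $s_{kr}/s_{k'r}$ is algebraic over $\mathbb K$, then by symmetry this holds for all $r$. Take a kernel element with $\mathbf v\ne\mathbf 0$. Since a single point is regular, $c_r\ne0$ for some $r>1$. The variation of the $r$th ratio is $-c_r(s_{k1}s_{k'r}-s_{kr}s_{k'1})/s_{k'r}^2$. This is nonzero for generic $\mathbf S$, again a contradiction. ∎

The plan is now to construct derivations that annihilate everything a method computes but do not all annihilate the target.

Let $F$ be the algebraic closure of $\mathbb C(\mathbf t,\mathbf z)$ in $\mathbb M$. It is stable under the $\partial_i$. By Lemma B.2 it also has $\mathbb C(\mathbf t)$-derivations $\delta_k$ with $\delta_kz_k=z_k$ and $\delta_kz_l=0$ for $l\ne k$. Checking on $\mathbf t$ and $\mathbf z$ shows that all the $\partial_i$ and $\delta_k$ commute, and that every $\mathbb C$-derivation $D$ of $F$ satisfies

$$D=\sum_i(Dt_i)\,\partial_i+\sum_k\omega_k(D)\,\delta_k,\qquad\omega_k(D)=\frac{Dz_k}{z_k}-Dy_k.\tag{8}$$

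Let $\mathcal D$ be the set of $\mathbb K$-derivations of $F$. Its joint kernel in $F$ consists of the elements that are algebraic over $\mathbb K$. For $\mathbf c\in\mathbb C^{\rho R}$ put $\omega_{\mathbf c}=\sum_kc_k\omega_k$.

Consider an algebraically closed field $E$ with $F\subset E\subset\mathbb M$ that is stable under the $\partial_i$. Suppose the $\delta_k$ have been extended to $E$ so that all these derivations still commute. Formula (8) then extends each $D\in\mathcal D$ to $E$. Let $E_0$ be the joint kernel of $\mathcal D$ in $E$. It is an algebraically closed field containing $\mathbb K$, and

$$E_0\cap F\ \text{ is algebraic over }\mathbb K.\tag{9}$$

We call $E$ *admissible* if it is algebraic over the field generated by $F$ and $E_0$. The field $F$ is admissible.

**Lemma C.2.** *Let $E$ be admissible and $\mathbf c\in\mathbb C^{\rho R}$. Suppose that some $e\in E\setminus0$ satisfies $De=\omega_{\mathbf c}(D)e$ for all $D\in\mathcal D$, or that some $e\in E$ satisfies $De=\omega_{\mathbf c}(D)$ for all $D\in\mathcal D$. Then $\mathbf c=\mathbf 0$.*

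*Proof:* An $E_0$-derivation of $E$ agrees on $F$ with an $E$-linear combination of members of $\mathcal D$. By admissibility the two agree on $E$. So the assumed identity holds for all $E_0$-derivations, and Lemma B.1 applies with $k=E_0$.

Write $\mathbf c=\sum_{\nu=0}^p\gamma_\nu\mathbf m_\nu$, where the $\mathbf m_\nu$ are integer vectors, the $\gamma_\nu$ are linearly independent over $\mathbb Q$, and $\gamma_0=1/N$ for a positive integer $N$. In the first case the identity reads

$$\gamma_0\frac{D(e^N\mathbf z^{-\mathbf m_0})}{e^N\mathbf z^{-\mathbf m_0}}+\sum_{\nu\ge1}\gamma_\nu\frac{D\mathbf z^{-\mathbf m_\nu}}{\mathbf z^{-\mathbf m_\nu}}+D(\mathbf c^T\mathbf y)=0.$$

Hence $\mathbf c^T\mathbf y$ and the $\mathbf z^{\mathbf m_\nu}$ with $\nu\ge1$ lie in $E_0\cap F$. By (9) and Lemma C.1, $\mathbf m_\nu=\mathbf 0$ for $\nu\ge1$, and $\mathbf c^T\mathbf y=\mathbf m_0^T\mathbf y/N$ is constant. So $\mathbf m_0=\mathbf 0$ as well.

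In the second case the identity reads $\sum_{\nu\ge0}\gamma_\nu D\mathbf z^{\mathbf m_\nu}/\mathbf z^{\mathbf m_\nu}-D(e+\mathbf c^T\mathbf y)=0$. All $\mathbf m_\nu$ vanish for the same reason. ∎

By a *module* we mean a finite-dimensional $E$-space with commuting additive operators, again denoted by $\partial_i$ and $\delta_k$, that obey the Leibniz rule. The members of $\mathcal D$ act on it through (8). The next lemma is in the spirit of the exact sequences for differential Galois groups in [18]. We give a direct proof.

**Lemma C.3.** *Let $E$ be admissible, and let $\mathcal M$ be a module with a basis annihilated by $\mathcal D$. Then every subspace that is stable under all $\partial_i$ is stable under all $\delta_k$.*

*Proof:* A subspace of dimension $p$ is stable under one of the operators if and only if its $p$th exterior power is. Exterior powers of $\mathcal M$ satisfy the hypothesis. We may thus assume that the subspace is a line $Ew$, with $\partial_iw=\lambda_iw$.

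Let $\mathcal M'$ be the span of all iterated derivatives $\delta^\alpha w$, and let $s=\dim\mathcal M'$. The vector $\partial_i\delta^\alpha w=\delta^\alpha(\lambda_iw)$ equals $\lambda_i\delta^\alpha w$ plus a combination of derivatives of lower order. So $\mathcal M'$ is a module. A basis selected from the $\delta^\alpha w$ by increasing order makes each $\partial_i$ triangular, with all diagonal entries equal to $\lambda_i$.

Take also the reduced echelon basis $\epsilon_1,\dots,\epsilon_s$ of $\mathcal M'$ with respect to the given basis of $\mathcal M$. For $D\in\mathcal D$, the vector $D\epsilon_l\in\mathcal M'$ has zero pivot coordinates. Hence $D\epsilon_l=0$.

Put $\epsilon=\epsilon_1\wedge\dots\wedge\epsilon_s$, and write $\Delta\epsilon=\beta(\Delta)\epsilon$ for $\Delta\in\{\partial_i,\delta_k\}$. Commutativity gives $\Delta_1\beta(\Delta_2)=\Delta_2\beta(\Delta_1)$. So the operators $\Delta'=\Delta-\beta(\Delta)/s$ define another module structure on $\mathcal M'$. Since $D\epsilon=0$, the action of $\mathcal D$ is the same in both structures.

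The exterior product of the triangular basis is $g\epsilon$ for some $g\ne0$. Differentiating it gives $s\lambda_i=\partial_ig/g+\beta(\partial_i)$. Therefore $w'=g^{-1/s}w$ satisfies $\partial_i'w'=0$ for all $i$.

Let $\mathcal H$ be the joint kernel of the $\partial_i'$ in $\mathcal M'$. Vectors in $\mathcal H$ that are independent over $\mathbb C$ are independent over $E$, as one sees by differentiating a shortest relation with one coefficient equal to 1. So $\mathcal H$ is a finite-dimensional complex space. The $\delta_k'$ act on it as commuting linear maps, and

$$Dh=\sum_k\omega_k(D)\,\delta_k'h\qquad(h\in\mathcal H,\ D\in\mathcal D).\tag{10}$$

Let $h$ be a common eigenvector with eigenvalues $\mathbf c$. By (10), a nonzero coordinate $e$ of $h$ in the basis $(\epsilon_l)$ satisfies $De=\omega_{\mathbf c}(D)e$. Lemma C.2 gives $\mathbf c=\mathbf 0$. Thus all $\delta_k'$ are nilpotent on $\mathcal H$.

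Suppose that they are not all zero. Let $h_1,\dots,h_p$ be a basis of their joint kernel in $\mathcal H$. Then there is $h\in\mathcal H$ with $\delta_k'h=\sum_lc_{kl}h_l$ for all $k$, where the constants $c_{kl}$ are not all zero. Say $\mathbf c=(c_{k1})_k\ne\mathbf 0$.

By (10), the coordinates of the $h_l$ lie in $E_0$. So there is a linear form $\xi$ with coefficients in $E_0$ such that $\xi(h_1)=1$ and $\xi(h_l)=0$ for $l>1$. Then $e=\xi(h)$ satisfies $De=\omega_{\mathbf c}(D)$, which contradicts Lemma C.2.

Hence $\delta_k'w'=0$ for all $k$, and the line $Ew=Ew'$ is stable under the $\delta_k$. ∎

**Lemma C.4.** *Let $E$ be admissible, and let $x\in E_0$ be an analytic function with values in the disc of a library function $f$. Then $E$ has an admissible extension $E'$ with $f(x)\in E_0'$.*

*Proof:* We may assume that $x$ and $f$ are nonconstant. If the equation of $f$ has order $p$, then $\mathbf f=[f(x)\ \dots\ f^{(p-1)}(x)]^T$ satisfies $\partial_i\mathbf f=(\partial_ix)\mathbf M(x)\mathbf f$, where $\mathbf M$ is a matrix of rational functions.

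Extend each $\Delta\in\{\partial_i,\delta_k\}$ to the polynomial ring $E[Z_1,\dots,Z_p]$ by $\Delta\mathbf Z=(\Delta x)\mathbf M(x)\mathbf Z$. These derivations commute, because

$$\Delta_1\Delta_2\mathbf Z=(\Delta_1\Delta_2x)\mathbf M\mathbf Z+(\Delta_1x)(\Delta_2x)\left(\frac{d\mathbf M}{dx}+\mathbf M^2\right)\mathbf Z$$

is symmetric in $\Delta_1$ and $\Delta_2$.

The polynomials of any bounded degree form a module. Its monomial basis is annihilated by $\mathcal D$, since $x\in E_0$. The kernel of the evaluation $\mathbf Z\mapsto\mathbf f$ is stable under the $\partial_i$. By Lemma C.3, applied in each bounded degree, it is stable under the $\delta_k$.

The $\delta_k$ therefore descend to $E[\mathbf f]$. They extend uniquely to the algebraic closure $E'$ of $E(\mathbf f)$ in $\mathbb M$, and all derivations still commute. We have $D\mathbf f=\mathbf 0$ for $D\in\mathcal D$, so $E'$ is admissible. ∎

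*Proof of Theorem III.1(b):* Suppose that a method computes a given target on a set that is not null. There are countably many finite sequences of instructions. So one fixed sequence, ending with the target, is executed on a non-null set.

We first show, by induction along this sequence, that on a non-null subset of some ball the computed numbers coincide with analytic functions on the ball that obey the same instructions. For a division, discard the zero set of the divisor. For a library function, restrict to the open set where its argument lies in the disc. For a rooting step, take the square-free part of the polynomial over the quotient field of analytic functions. Outside the zero set of a nonzero analytic function, its roots are simple and are locally given by finitely many analytic branches.

In each case we lose a null set and are left with countably many choices of ball and branch. One choice retains a non-null set, which completes the induction. The last function agrees with the target on a non-null set, and hence equals it.

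Now work on the final ball, starting with $E=F$. The constants, the data and their conjugates lie in $E_0$. Suppose that all functions computed so far, and their conjugates, lie in $E_0$ for some admissible $E$. Steps 1 and 2 preserve this property, since $E_0$ is algebraically closed. Step 3 preserves it by Lemma C.4, applied to $f$ at $x$ and to the function $\zeta\mapsto\overline{f(\bar\zeta)}$ at $\bar x$. The latter function satisfies the conjugate differential equation. Step 4 creates no new numbers.

The target therefore lies in $E_0\cap F$. By (9) it is algebraic over $\mathbb K$, which contradicts Lemma C.1. ∎

## Appendix D: Proof of Proposition III.3

Let $T(\mathbf u)$ be the complex span of $\mathbf a(\mathbf u)$ and its first partial derivatives. Let $e+1\le d+1$ be its largest dimension. By Lemma B.2, the steering vectors over any open subset of $\Theta$ span $\mathbb C^I$.

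Suppose the proposition fails. Then for some $q$ with $2\le q\le R$, and for a non-null set of $(\mathbf u_1,\dots,\mathbf u_q)$, we have

$$\mathbf a(\mathbf u_0)=\sum_{r=1}^qc_r\mathbf a(\mathbf u_r)\tag{11}$$

with $\mathbf u_0\in\Theta$ and all $c_r\ne0$. The solutions of (11) form a real-analytic set, which is a countable union of analytic manifolds [19]. By Sard's theorem, $\mathbf u_0$ and the $c_r$ can be chosen as analytic functions of $(\mathbf u_1,\dots,\mathbf u_q)$ on some open set.

Let $W$ be the span of $\mathbf a(\mathbf u_1),\dots,\mathbf a(\mathbf u_q)$. Differentiating (11) gives $T(\mathbf u_r)\subset W+T(\mathbf u_0)$. Since $\mathbf a(\mathbf u_0)\in W$, it follows that

$$\dim\left(W+T(\mathbf u_1)+T(\mathbf u_2)\right)\le q+e.\tag{12}$$

On the other hand, $T(\mathbf u_1)$ and $\mathbf a(\mathbf u_3),\dots,\mathbf a(\mathbf u_q)$ generically span a space of dimension $q+e-1\le I-2$. In the quotient by this space, $\mathbf a(\mathbf u_2)$ cannot stay on a fixed line as $\mathbf u_2$ ranges over an open set. Hence the image of $T(\mathbf u_2)$ generically has dimension at least two. This contradicts (12). ∎
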